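\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\huge Timely Broadcast to Many Users with Observed Channels: The Optimal Randomized Competitive Ratio Is $1+\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an access point (AP) that broadcasts updates to mobile users and chooses a power level in every slot. The AP pays for its transmissions and for the users' average \textit{age of information}, which grows by one per slot. The channels vary arbitrarily but do not react to the AP's random choices. The best known competitive ratio for this problem grows linearly with the ratio of the largest to the smallest transmission cost. For an AP that observes the present channel states, we give a randomized \textit{online scheduling algorithm} with ratio $1+\sqrt2$ for any number of users, any number of power levels, and any costs. We prove that no smaller constant holds for all numbers of users and all costs, even with only two power levels. We also give a periodic \textit{channel-agnostic scheduling algorithm} that strictly improves the earlier ratio wherever that ratio is finite.
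\end{abstract}

\section{Introduction}
Many mobile services, such as traffic and parking guidance, deliver the same time-sensitive information to a group of users. An access point (AP) can refresh several of them with one broadcast, and a higher power reaches more of them at a higher cost. When freshness is measured by the \textit{age of information} \cite{kaul}, the AP thus faces an age-energy trade-off. It must manage this trade-off without knowing how the users will move.

Hsu \cite{hsu} formulated this problem for $N$ users, arbitrarily varying channels, and $M$ power levels with costs $C_1\le\cdots\le C_M$. The main result \cite[Theorem 2]{hsu} is a randomized online algorithm whose expected competitive ratio, for $C_1\ge1$, is
\begin{align}
\gamma_0=1+\frac{1}{(1+\frac1{C_M})^{\lfloor C_1\rfloor}-1}. \label{eq:old}
\end{align}
This value exceeds $C_M/C_1+1/2$, so the guarantee is weak when the costs span a wide range.

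For a single user on an ON-OFF channel, Tseng and Hsu \cite{tseng} obtained the asymptotic randomized ratio $e/(e-1)$, and Liu \textit{et al.} \cite{liu} obtained the non-asymptotic ratio $3$. For a single device with varying update costs, Hsu and Tseng \cite{hsu-tseng} recently proved that the asymptotically optimal ratio is $e^{1/R}/(e^{1/R}-1)$, where $R$ is the ratio of the extreme costs. This is also the large-cost limit of Eq.~(\ref{eq:old}). However, their scheduler does not see the present cost and their adversary controls the age increments, so their lower bound does not apply to the model of \cite{hsu}. Adversarial multi-user scheduling has also been studied with one user served per slot and no transmission cost \cite{banerjee}. To our knowledge, Eq.~(\ref{eq:old}) is still the best guarantee for the broadcast problem.

The main contribution of this paper is to determine the best guarantee that holds uniformly over all networks in the model of \cite{hsu}, where the AP sees the present channel states and the channel pattern is fixed in advance. We give a $(1+\sqrt2)$-competitive randomized algorithm (Theorem~\ref{thm:upper}). We then prove a matching lower bound (Theorem~\ref{thm:lower}), which uses only two power levels but many users and large, widely separated costs. The ratio $1+\sqrt2\approx2.414$ is below $\gamma_0$ whenever $C_M\ge1.92\,C_1$. To cover narrower cost ranges, we show that a periodic schedule has a ratio strictly below $\gamma_0$ for all $C_M\ge C_1\ge1$ (Theorem~\ref{thm:periodic}).

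\section{System Overview}

\subsection{Network Model}
We adopt the model of \cite{hsu}. An AP serves users $1,\cdots,N$ in slots $1,\cdots,T$. In slot~$t$ it makes a decision $d(t)\in\{0,1,\cdots,M\}$, where $0$ means idling and $k\ge1$ means broadcasting a fresh update at power level~$k$. Decision~$k$ costs $C_k$, with $0=C_0\le C_1\le\cdots\le C_M$.

The channel state of user~$i$ in slot~$t$ is the lowest level $\ell_i(t)\in\{1,\cdots,M\}$ that it can decode. Hence, level~$k$ reaches the set
\begin{align*}
S_k(t)=\{i:\ell_i(t)\le k\},
\end{align*}
and $S_0(t)=\emptyset$. The \textit{channel state pattern} $\mathbf{s}$ consists of the horizon $T$ and all the values $\ell_i(t)$. It is arbitrary.

\subsection{Age Model}
The age of user~$i$ at the end of slot~$t$ starts from $a_i(0)=0$ and follows
\begin{align}
a_i(t)=\begin{cases}0&\text{if } i\in S_{d(t)}(t);\\ a_i(t-1)+1&\text{otherwise.}\end{cases}\label{eq:age}
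\end{align}

\subsection{Problem Formulation}
The total cost of a scheduling algorithm $\pi$ is
\begin{align*}
J(\mathbf{s},\pi)=\sum_{t=1}^T\Bigl(C_{d(t)}+\frac1N\sum_{i=1}^Na_i(t)\Bigr).
\end{align*}
Let $OPT(\mathbf{s})$ be its minimum over all decision sequences. An \textit{online} algorithm knows $N$, the costs, and the past and present channel states. It knows neither the future states nor~$T$. A \textit{channel-agnostic} algorithm does not observe the channel states either. An algorithm is \textit{$\gamma$-competitive} if $\E[J(\mathbf{s},\pi)]\le\gamma\cdot OPT(\mathbf{s})$ for every fixed $\mathbf{s}$, where the expectation is over its own random choices. No additive constant is allowed.

Throughout, $x^+=\max\{x,0\}$ and
\begin{align*}
\rho=1+\sqrt2,\qquad \beta=\sqrt2-1.
\end{align*}
We use the identities $\rho\beta=1$, $\sqrt2\beta=1-\beta$, and $\rho^2=1+2\rho$.

\section{Scheduling Algorithm Design}
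The algorithms of \cite{hsu} serve either all users or none. This restriction rules out a constant ratio. Suppose that $C_1=1$ and that two users take turns needing level~$M$, while the other needs level~$1$. Always using level~$1$ costs $3/2$ per slot, whereas serving all or none costs at least $\sqrt{2C_M}-1/2$ per slot in the long run. Our algorithm must therefore decide which users are worth reaching.

Section~\ref{sub:dual} bounds the optimum from below by assigning prices to users. Section~\ref{sub:price} gives a randomized power allocation rule together with suitable prices. Section~\ref{sub:online} combines the two into the online algorithm. Section~\ref{sub:agnostic} treats the channel-agnostic case.

\subsection{Dual Formulation}\label{sub:dual}
The next lemma restates weak duality for the linear program of \cite{hsu}, which follows the primal-dual treatment of TCP acknowledgment \cite{buchbinder}. It corresponds to placing a dual weight $w_i(t)/N$ on the most recent units of age of user~$i$ in slot~$t$.

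\begin{lemma}\label{lem:dual}
Suppose that numbers $w_i(t)\in[0,t]$ and prices $p_i(t)$ satisfy, for all $i$, $k$, and $t$,
\begin{align}
\sum_{n=0}^{T-t}\bigl(w_i(t+n)-n\bigr)^+&\le p_i(t),\label{eq:D1}\\
\frac1N\sum_{i\in S_k(t)}p_i(t)&\le C_k.\label{eq:D2}
\end{align}
Then $OPT(\mathbf{s})\ge\frac1N\sum_{t=1}^T\sum_{i=1}^Nw_i(t)$.
\end{lemma}
\begin{proof}
Fix any schedule and a user~$i$. Before its first reception, $w_i(t)\le t=a_i(t)$. If its latest reception by slot $t+n$ was in slot~$t$, then $a_i(t+n)=n$. Grouping the slots by their latest reception and using Eq.~(\ref{eq:D1}) gives
\begin{align*}
\sum_{t=1}^T\bigl(w_i(t)-a_i(t)\bigr)\le\sum_{t:\,i\in S_{d(t)}(t)}p_i(t).
\end{align*}
By Eq.~(\ref{eq:D2}), the average of the right side over $i$ is at most $\sum_tC_{d(t)}$.
\end{proof}

\subsection{Power Allocation and Prices}\label{sub:price}
Consider one slot and omit the index~$t$. Suppose that each user has a number $h_i\ge1$, which will be its expected age if the AP idles. For $u\in[-1,1]$, define the \textit{bid} of user~$i$ by
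\begin{align*}
f_i(u)=\begin{cases}\beta(1+u)&\text{if }u\le0;\\ \beta(1+uh_i)^2&\text{if }u\ge0.\end{cases}
\end{align*}
The bid is continuous and increasing, and $f_i(-1)=0$. The \textit{surplus} of decision~$k$ is
\begin{align*}
g_k(u)=\frac1N\sum_{i\in S_k}f_i(u)-C_k.
\end{align*}
Let $k^*(u)$ be the largest $k\in\{0,\cdots,M\}$ that maximizes $g_k(u)$. The sets $S_k$ are nested, so $g_k-g_{k'}$ is non-decreasing in $u$ for $k>k'$. Hence, $k^*(u)$ is non-decreasing.

The AP draws $U$ uniformly from $[0,1]$ and decides $k^*(U)$. Negative values of $u$ are needed only in the analysis. Define
\begin{align}
u_i&=\inf\{u\in[-1,1]:k^*(u)\ge\ell_i\},\nonumber\\
r_i&=u_i^+,\qquad p_i=f_i(u_i),\label{eq:price}
\end{align}
with $u_i=1$ if the set is empty. Then $r_i$ is the probability that user~$i$ is not served, and its price $p_i$ is its bid at the threshold~$u_i$.

\begin{lemma}\label{lem:price}
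The prices in Eq.~(\ref{eq:price}) satisfy Eq.~(\ref{eq:D2}), and
\begin{align*}
\E[C_{k^*(U)}]=\frac1N\sum_{i=1}^N(1-r_i)p_i.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

Thus, the same prices pay for the AP's transmission and are feasible in Lemma~\ref{lem:dual}. Raising all bids along a common parameter is an idea from equitable cost sharing \cite{jain}, and the proof is a version of Myerson's payment identity \cite{myerson}. Weights that are quadratic in the age are familiar from stochastic scheduling \cite{kadota}.

\subsection{Online Scheduling Algorithm}\label{sub:online}

\begin{algorithm}[t]
\SetAlgoLined
$m_i(0)\leftarrow0$ for all $i$\;
\ForEach{slot $t$}{
Observe $\ell_i(t)$ and set $h_i\leftarrow m_i(t-1)+1$ for all $i$\;
Draw a new uniform random number $U\in[0,1]$\;
$d(t)\leftarrow$ the largest $k\in\{0,\cdots,M\}$ maximizing $\frac{\sqrt2-1}{N}\sum_{i\in S_k(t)}(1+Uh_i)^2-C_k$\;
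Compute $r_i$ from Eq.~(\ref{eq:price}) and set $m_i(t)\leftarrow r_ih_i$ for all $i$\;
}
\caption{Online scheduling algorithm.}\label{alg}
\end{algorithm}

Alg.~\ref{alg} applies this rule in every slot. Its state $m_i(t)$ depends on the channel states but not on the random draws. Since the draws are independent, Eq.~(\ref{eq:age}) and induction give
\begin{align}
m_i(t)=\E[a_i(t)].\label{eq:mean}
\end{align}
The algorithm therefore works with expected ages rather than realized ones.

\begin{theorem}\label{thm:upper}
For all $N$, $M$, and $0\le C_1\le\cdots\le C_M$, Alg.~\ref{alg} is $(1+\sqrt2)$-competitive.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Each slot takes $O(N+M^2)$ arithmetic operations and square roots. Indeed, on $[0,1]$ the functions $g_k$ are quadratics whose coefficients come from prefix sums over the levels. For $k'<k$, let $u_{k',k}$ be the first point of $[0,1]$ at which $g_k\ge g_{k'}$, or $1$ if there is none. Then $r_i=\min_{k\ge\ell_i}\max_{k'<\ell_i}u_{k',k}$, and running maxima give these values for all levels.

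\subsection{Channel-Agnostic Scheduling Algorithm}\label{sub:agnostic}
If $C_M$ is close to $C_1$, then $\gamma_0$ can be smaller than $1+\sqrt2$. Lemma~\ref{lem:dual} gives an improvement in that range too, without randomization or channel information.

\begin{theorem}\label{thm:periodic}
Let $C_1\ge1$, and let $P$ be the largest integer with $\lfloor(P+1)^2/4\rfloor\le C_1$. Broadcasting at level~$M$ in slots $P,2P,\cdots$ and idling otherwise is $\gamma_1$-competitive, where
\begin{align*}
\gamma_1=1+\frac{2(C_M-P)}{P(P+1)}<\gamma_0.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:periodic}.
\end{proof}

As $C_1$ grows with $R=C_M/C_1$ fixed, $\gamma_1$ tends to $1+R/2$. Since the costs are known in advance, an AP that observes the channel states can guarantee $\min\{1+\sqrt2,\gamma_1\}$.

\section{Optimality of the Online Algorithm}
This section shows that the constant in Theorem~\ref{thm:upper} cannot be lowered. Section~\ref{sub:game} analyzes an auxiliary game. Section~\ref{sub:network} realizes the game in a network with two power levels.

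\subsection{Auxiliary Game}\label{sub:game}
The game alternates between \textit{offers} and \textit{waits}. At an offer with price~$v$, an online player may pay $vy$ to multiply its age by $e^{-y}$, for any $y\ge0$. An offline player may pay $v$ to reset its age to zero. During a wait, the age grows at unit rate and each player pays the integral of its age.

Fix $\alpha\in(0,1)$ and an integer $n\ge2$, and put
\begin{align*}
\lambda=(1+2\rho\alpha)^{-1/2},\qquad b=\beta/\lambda^2=\beta+2\alpha.
\end{align*}
The game starts with a wait of length $\tau_0=1/\lambda$. With $q_0=0$, offer $j=1,\cdots,n$ has price
\begin{align*}
v_j=bq_j^2,\quad\text{where } q_j=\lambda(q_{j-1}+\tau_{j-1}),
\end{align*}
and is followed by a wait of length $\tau_j$. For $1\le j<n$, an independent coin sets $\tau_j=\sqrt2q_j$ with probability $\alpha$ and $\tau_j=0$ otherwise. The last wait is $\tau_n=bq_n$.

An online strategy chooses each $y_j\ge0$ as a function of $\tau_0,\cdots,\tau_{j-1}$. Its age after offer~$j$ is $\mu_j=e^{-y_j}(\mu_{j-1}+\tau_{j-1})$, with $\mu_0=0$, and its cost is
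\begin{align}
\Gamma=\sum_{j=1}^nv_jy_j+\sum_{j=0}^n\Bigl(\tau_j\mu_j+\frac{\tau_j^2}2\Bigr).\label{eq:game}
\end{align}
The offline player accepts exactly the offers that precede a positive wait, and pays
\begin{align*}
\Gamma^*=\sum_{j\ge1:\,\tau_j>0}v_j+\sum_{j=0}^n\frac{\tau_j^2}2.
\end{align*}

\begin{lemma}\label{lem:game}
Every online strategy has $\E[\Gamma]\ge(n-1)\alpha\sqrt2\,\rho$. Moreover, $\E[\Gamma^*]=(n-1)\alpha(\sqrt2+2\alpha)+c_\alpha$, where $c_\alpha$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

\subsection{Lower Bound for the Network}\label{sub:network}
We implement an offer by a short block of slots. In each of them, level~$1$ reaches only a small set of users. A few of these sets are \textit{marked}; they are disjoint and cover almost everyone. An offline schedule uses just the marked sets. An online algorithm cannot recognize a marked set until it has passed, so the sets it uses overlap. The fraction of users it misses then decays at most exponentially in what it spends. Smaller sets represent a higher price, so the single cost $C_1$ can represent all prices of the game. The contrast between a planted partition and overlapping sets is the one behind Feige's partition systems \cite{feige}, and we use random inputs as in Yao's principle \cite{yao}.

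\begin{theorem}\label{thm:lower}
For every $M\ge2$ and $\gamma<1+\sqrt2$, there are a number of users $N$ and costs $1\le C_1\le\cdots\le C_M$ for which no randomized online algorithm is $\gamma$-competitive.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} also hold for the multi-user version of the ON-OFF model \cite{tseng,liu}, in which there is one power level and OFF users cannot be reached. The proof of Theorem~\ref{thm:upper} is unchanged if $\ell_i(t)=\infty$ is allowed, and the offline schedule in the proof of Theorem~\ref{thm:lower} uses only level~$1$.

\section{Conclusion}
With present channel states, the age-energy trade-off in a broadcast network can be managed within a factor $1+\sqrt2$ of the offline optimum in expectation. No smaller factor holds for all networks. Our lower bound needs a very large number of users, and it leaves open the optimal ratio for a given number of users or a given cost range.

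\appendices

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}
For $u\in[-1,1]$, let
\begin{align*}
V(u)=\max_kg_k(u),\qquad W(u)=\frac1N\sum_{i=1}^N\bigl(f_i(u)-p_i\bigr)^+.
\end{align*}
Because $k^*$ is non-decreasing, the users in $S_{k^*(u)}$ have $u_i\le u$ and all other users have $u_i\ge u$. Hence,
\begin{align}
V(u)-W(u)=\frac1N\sum_{i\in S_{k^*(u)}}p_i-C_{k^*(u)}.\label{eq:VW}
\end{align}
The left side is continuous in $u$, and the right side takes finitely many values. Both sides are therefore constant. Since $V(-1)=W(-1)=0$, the constant is zero. Setting $u=U$ in Eq.~(\ref{eq:VW}) and taking expectations gives the formula for $\E[C_{k^*(U)}]$.

Eq.~(\ref{eq:D2}) is trivial if $S_k=\emptyset$. Otherwise, take $u=\max_{i\in S_k}u_i$. The threshold $u_i$ is non-decreasing in $\ell_i$, so the users outside $S_k$ have $u_i\ge u$. Thus,
\begin{align*}
\frac1N\sum_{i\in S_k}\bigl(f_i(u)-p_i\bigr)=W(u)=V(u)\ge g_k(u).
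\end{align*}
Cancelling the bids gives Eq.~(\ref{eq:D2}).

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $r_i(t)$ and $p_i(t)$ be the values of Eq.~(\ref{eq:price}) in slot~$t$. The definition of the bids leaves two cases:
\begin{itemize}
\item if $m_i(t)>0$, then $p_i(t)=\beta(m_i(t)+1)^2>\beta$;
\item if $m_i(t)=0$, then $r_i(t)=0$ and $0\le p_i(t)\le\beta$.
\end{itemize}
Define
\begin{align*}
w_i(t)=\beta\Bigl(\sqrt2\,m_i(t)+\min\{p_i(t),\beta\}\Bigr).
\end{align*}

First, we check the conditions of Lemma~\ref{lem:dual}. Eq.~(\ref{eq:D2}) holds by Lemma~\ref{lem:price}. Fix $i$ and $t\ge0$, and let $z=\sqrt2m_i(t)+\beta$. Since $m_i(t+n)\le m_i(t)+n$ and $\sqrt2\beta=1-\beta$, every slot $t+n$ with $n\ge0$ satisfies
\begin{align}
w_i(t+n)-n\le\beta(z-n).\label{eq:growth}
\end{align}
For $t=0$ we have $z=\beta<1$, so $w_i(n)\le n$ for all $n\ge1$. Now let $t\ge1$. If $m_i(t)>0$, then $z+1=\sqrt2(m_i(t)+1)$, and Eq.~(\ref{eq:growth}) bounds the left side of Eq.~(\ref{eq:D1}) by
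\begin{align*}
\beta\int_{-1}^\infty(z-x)^+dx=\frac{\beta(z+1)^2}2=p_i(t).
\end{align*}
If $m_i(t)=0$, then $z<1$, so only the term $n=0$ of Eq.~(\ref{eq:D1}) can be positive. That term is $\beta p_i(t)\le p_i(t)$. Hence, Lemma~\ref{lem:dual} applies.

Second, we bound the cost of one user in one slot. Write $m=m_i(t)$, $m'=m_i(t-1)$, $r=r_i(t)$, and $p=p_i(t)$. We claim that
\begin{align}
m+(1-r)p+\frac\beta2(m^2-m'^2)\le\rho\,w_i(t).\label{eq:amortized}
\end{align}
If $m=0$, the left side is at most $p=\rho w_i(t)$. Otherwise, let $h=m'+1$ and $\Delta=m-m'$. Then $m+1=h+\Delta$ and $(1-r)h=1-\Delta$, so
\begin{align*}
(1-r)(m+1)^2&=(1-\Delta)(h+2\Delta)+(1-r)\Delta^2\\
&=m+1-m\Delta-r\Delta^2.
\end{align*}
Also, $(m^2-m'^2)/2=m\Delta-\Delta^2/2$. The left side of Eq.~(\ref{eq:amortized}) therefore equals
\begin{align*}
m+\beta\Bigl(m+1-\bigl(r+\tfrac12\bigr)\Delta^2\Bigr)\le\sqrt2m+\beta=\rho\,w_i(t),
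\end{align*}
which proves the claim.

Finally, sum Eq.~(\ref{eq:amortized}) over $t$. The squared terms telescope to $\beta m_i(T)^2/2\ge0$. By Eq.~(\ref{eq:mean}) and Lemmas~\ref{lem:price} and~\ref{lem:dual},
\begin{align*}
\E[J(\mathbf{s},\pi)]&=\frac1N\sum_{t,i}\Bigl(m_i(t)+(1-r_i(t))p_i(t)\Bigr)\\
&\le\frac\rho N\sum_{t,i}w_i(t)\le\rho\cdot OPT(\mathbf{s}).
\end{align*}

\section{Proof of Theorem~\ref{thm:periodic}}\label{app:periodic}
Divide time into frames of $P$ slots. Let $w_i(t)\in\{1,\cdots,P\}$ be the position of slot~$t$ in its frame, and let $p_i(t)=C_1$. Then $w_i(t)\le t$ and Eq.~(\ref{eq:D2}) holds. For a slot at position $x$, later frames contribute nothing to Eq.~(\ref{eq:D1}), and its own frame contributes at most
\begin{align*}
x(P-x+1)\le\lfloor(P+1)^2/4\rfloor\le C_1.
\end{align*}
Thus, Lemma~\ref{lem:dual} applies. A complete frame adds $B=P(P+1)/2$ to its lower bound and costs the algorithm $B-P+C_M=\gamma_1B$. An incomplete last frame adds equal amounts to both. Since $C_M\ge\lfloor(P+1)^2/4\rfloor\ge P$, we have $\gamma_1\ge1$, and the algorithm is $\gamma_1$-competitive.

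To compare the ratios, let $c=\lfloor C_1\rfloor$. The maximality of $P$ gives
\begin{align*}
c\le\lfloor(P+2)^2/4\rfloor-1=P+\lfloor P^2/4\rfloor\le B.
\end{align*}
In particular, $c-P\le P^2/4<B/2$. Hence,
\begin{align*}
\gamma_1-1&=\frac{C_M-c}B+\frac{c-P}B<\frac{C_M}c-\frac12\\
&\le\frac1{e^{c/C_M}-1}\le\gamma_0-1,
\end{align*}
where we used $1/(e^x-1)\ge1/x-1/2$ and $1+x\le e^x$ for $x>0$.

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}
The game has finitely many outcomes, so all expectations are finite. We have $q_1=1$ and, for $1\le j<n$,
\begin{align*}
\E[q_{j+1}^2\mid q_j]=\lambda^2(1-\alpha+\alpha\rho^2)q_j^2=q_j^2.
\end{align*}
Thus, $\E[q_j^2]=1$ for all $j\ge1$. Each index $1\le j<n$ contributes $\alpha(b+1)=\alpha(\sqrt2+2\alpha)$ to $\E[\Gamma^*]$. The indices $0$ and $n$ together contribute $c_\alpha=1/(2\lambda^2)+b+b^2/2$.

For the online strategy, let $\delta=\ln(1/\lambda)$, $z_0=0$, and $z_j=\ln(\mu_j/q_j)$ for $j\ge1$. These are well defined because $\tau_0>0$. Put $Z_j=\E[q_j^2z_j]$. By the concavity of the logarithm,
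\begin{align*}
y_j&=\delta-z_j+\ln\frac{q_{j-1}e^{z_{j-1}}+\tau_{j-1}}{q_{j-1}+\tau_{j-1}}\\
&\ge\delta-z_j+\frac{q_{j-1}z_{j-1}}{q_{j-1}+\tau_{j-1}}.
\end{align*}
Multiply this by $v_j=bq_j^2=\beta(q_{j-1}+\tau_{j-1})^2$. For $j\ge2$, the coin that determines $\tau_{j-1}$ is independent of $(q_{j-1},z_{j-1})$; for $j=1$, the last term vanishes. Therefore,
\begin{align}
\E[v_jy_j]\ge b\delta-bZ_j+\beta(1+\sqrt2\alpha)Z_{j-1}.\label{eq:pay}
\end{align}
Moreover, $\mu_j\ge q_j(1+z_j)$ gives
\begin{align}
\E\Bigl[\tau_j\mu_j+\frac{\tau_j^2}2\Bigr]\ge
\begin{cases}\rho\alpha+\sqrt2\alpha Z_j&\text{if }1\le j<n;\\ bZ_n&\text{if }j=n.\end{cases}\label{eq:wait}
\end{align}
Add Eqs.~(\ref{eq:pay}) and~(\ref{eq:wait}) over $j=1,\cdots,n$. We have $Z_0=0$, and $Z_n$ cancels. Every other $Z_j$ has coefficient
\begin{align*}
-b+\beta+\sqrt2\alpha(\beta+1)=-b+\beta+2\alpha=0.
\end{align*}
Finally, $b\delta=\frac\beta2(1+2\rho\alpha)\ln(1+2\rho\alpha)\ge\alpha$, because $(1+x)\ln(1+x)\ge x$. Hence,
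\begin{align*}
\E[\Gamma]\ge(n-1)\alpha(1+\rho)=(n-1)\alpha\sqrt2\,\rho.
\end{align*}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Choose $\alpha$ small and then $n$ large, so that
\begin{align}
\gamma':=\frac{(n-1)\alpha\sqrt2\,\rho}{(n-1)\alpha(\sqrt2+2\alpha)+c_\alpha}>\gamma.\label{eq:choice}
\end{align}
The prices of this game take finitely many positive values. Let $A$ be the largest possible value of $(\sum_j\tau_j)^2/2$. Since $\mu_j\le\tau_0+\cdots+\tau_{j-1}$, the second sum in Eq.~(\ref{eq:game}) never exceeds~$A$. Below, $G$ is a large integer, and the constants in $O(\cdot)$ depend only on $\alpha$ and $n$.

\subsection{The Network and the Random Pattern}
Set
\begin{gather*}
K=G^3,\quad\Lambda=G^6,\quad L_j=\lceil(G^2+G)v_j\rceil,\\
C_1=\Lambda^2/G^2,\quad C_2=\cdots=C_M=C_1+A\Lambda^2.
\end{gather*}
For large $G$ we always have $L_j>G$. Let $L=O(G^2)$ be the largest possible value of any $L_j$.

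There is one user for each array $(\omega_{j,r,x})$ with entries in $\{1,\cdots,L!\}$, indexed by $1\le j\le n$, $1\le r\le L$, and $1\le x\le K$. The entries of a uniformly chosen user are thus independent and uniform. Neither the users nor the costs depend on the outcome of the game. In every slot, each user is either ON ($\ell_i=1$) or OFF ($\ell_i=M$).

Draw an outcome of the game. Independently, draw \textit{marks} $\kappa_{j,r}$ that are independent and uniform in $\{1,\cdots,K\}$. The pattern $\mathbf{s}$ consists of gap~$0$, block~$1$, gap~$1$, $\cdots$, block~$n$, gap~$n$, defined as follows.
\begin{itemize}
\item Gap~$j$ has $\lceil\Lambda\tau_j\rceil$ slots, in which all users are OFF.
\item Block~$j$ has rounds $r=1,\cdots,L_j-G$ of $K$ slots each. Slot $\kappa_{j,r}$ of round~$r$ is \textit{marked}.
\item A user \textit{hits} slot~$x$ of round~$r$ of block~$j$ if $L_j-r+1$ divides its entry $\omega_{j,r,x}$. It is \textit{eligible} in round~$r$ if it hits no marked slot in the earlier rounds of that block.
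\item A user is ON in a slot of a block exactly when it is eligible in that round and hits the slot.
\end{itemize}
A fraction $1/(L_j-r+1)$ of the users hit a given slot of round~$r$. By a telescoping product, a fraction $(L_j-r+1)/L_j$ are eligible in round~$r$, and a fraction $G/L_j=O(1/G)$ hit no marked slot of block~$j$. The blocks contain at most $nLK=O(\Lambda/G)$ slots in total, and $T=O(\Lambda)$.

\subsection{The Offline Cost}
For each $j\ge1$ with $\tau_j>0$, transmit at level~$1$ in the marked slots of block~$j$. This costs
\begin{align*}
(L_j-G)C_1\le(1+1/G)\Lambda^2v_j.
\end{align*}
A user that hits a marked slot is ON in the first such slot, so all but an $O(1/G)$ fraction of the users are served in the block. The served users end the block with age $O(\Lambda/G)$, and the others have age at most $T$. Hence, every non-empty gap starts with average age $O(\Lambda/G)$, and gap~$j$ costs at most $\Lambda^2\tau_j^2/2+O(\Lambda^2/G)$. Each slot of a block has age cost at most $T$, for a total of $O(\Lambda^2/G)$. Therefore,
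\begin{align}
OPT(\mathbf{s})\le\Lambda^2\bigl(\Gamma^*+O(1/G)\bigr).\label{eq:offline}
\end{align}

\subsection{The Online Cost}
Fix a randomized online algorithm and write $J$ for its cost. Let $X_{j,r}$ be the number of its transmissions in round~$r$ of block~$j$. Put $X_j=\sum_rX_{j,r}$ and
\begin{align*}
y_j=\frac{X_j}{G^2v_j},\quad\text{so that}\quad C_1X_j=\Lambda^2v_jy_j.
\end{align*}
Once the marks and the algorithm's random choices are fixed, $y_j$ is a function of $\tau_0,\cdots,\tau_{j-1}$. These numbers thus form an online strategy, and the bound of Lemma~\ref{lem:game} holds for its cost $\Gamma$.

Let $\mathcal{B}$ be the event that the algorithm transmits in some marked slot. The channel states up to the end of a round do not depend on the mark of that round. The mark is therefore independent of the decisions in the round, and a union bound gives
\begin{align}
\Pr(\mathcal{B})\le\frac{\E[\sum_jX_j]}K\le\frac{\E[J]}{C_1K}=\frac{\E[J]}{G\Lambda^2}.\label{eq:bad}
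\end{align}

We claim that every realization satisfies
\begin{align}
J\ge\Lambda^2(\Gamma-A\mathbf{1}_{\mathcal{B}}).\label{eq:online}
\end{align}
The transmission cost is at least $\Lambda^2\sum_jv_jy_j\ge\Lambda^2(\Gamma-A)$, which proves the claim on $\mathcal{B}$. If a level above $1$ is ever used, it adds at least $A\Lambda^2$ to this bound, and the claim holds again.

It remains to consider a realization in which the algorithm uses only level~$1$ and only unmarked slots. Fix this realization, including all decisions, and choose a user uniformly at random. Condition on the user's entries at the marked slots of block~$j$. They determine the indicators $e_r$ of its eligibility in the rounds. The entries at unmarked slots are still independent and uniform. The conditional probability that the user receives nothing in block~$j$ is thus
\begin{align*}
\prod_r\Bigl(1-\frac1{L_j-r+1}\Bigr)^{e_rX_{j,r}}\ge\exp\Bigl(-\sum_r\frac{e_rX_{j,r}}{L_j-r}\Bigr).
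\end{align*}
The mean of $e_r$ is $(L_j-r+1)/L_j$, and $L_j-r\ge G$. By Jensen's inequality, the unconditional probability is at least
\begin{align*}
\exp\Bigl(-\frac{(1+1/G)X_j}{L_j}\Bigr)\ge e^{-y_j}.
\end{align*}
Whether the user is served in block~$j$ depends only on its entries with first index~$j$. Its age at the start of the block depends only on entries with smaller first index. The two are independent, so the average age after block~$j$ is at least $e^{-y_j}$ times the average age before it.

No user is served in a gap. By induction, the average age at the start of gap~$j$ is at least $\Lambda\mu_j$. The age cost of that gap is then at least $\Lambda^2(\tau_j\mu_j+\tau_j^2/2)$. Adding the transmission cost gives $J\ge\Lambda^2\Gamma$, which completes the proof of Eq.~(\ref{eq:online}).

\subsection{The Ratio}
Eqs.~(\ref{eq:bad}) and~(\ref{eq:online}) give $(1+A/G)\,\E[J]\ge\Lambda^2\E[\Gamma]$. Together with Lemma~\ref{lem:game} and Eqs.~(\ref{eq:choice}) and~(\ref{eq:offline}), this yields
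\begin{align*}
\frac{\E[J]}{\E[OPT(\mathbf{s})]}\ge\gamma'-O(1/G).
\end{align*}
The error term does not depend on the algorithm, so we can fix $G$ for which the right side exceeds $\gamma$. A $\gamma$-competitive algorithm for the resulting network would satisfy $\E[J]\le\gamma\,\E[OPT(\mathbf{s})]$ by averaging over the patterns, a contradiction.

\begin{thebibliography}{99}
\small
\bibitem{kaul} S. Kaul, R. D. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' \textit{Proc. of IEEE INFOCOM}, pp. 2731--2735, 2012.

\bibitem{hsu} Y.-P. Hsu, ``Efficient broadcast for timely updates in mobile networks,'' arXiv:2011.11463, 2020.

\bibitem{tseng} Y.-H. Tseng and Y.-P. Hsu, ``Online energy-efficient scheduling for timely information downloads in mobile networks,'' \textit{Proc. of IEEE ISIT}, pp. 1022--1026, 2019.

\bibitem{liu} Z. Liu, K. Zhang, B. Li, Y. Sun, Y. T. Hou, and B. Ji, ``Learning-augmented online minimization of age of information and transmission costs,'' arXiv:2403.02573, 2024.

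\bibitem{hsu-tseng} Y.-P. Hsu and Y.-H. Tseng, ``Timely information updating for mobile devices without and with ML advice,'' arXiv:2512.17381, 2025.

\bibitem{banerjee} S. Banerjee, R. Bhattacharjee, and A. Sinha, ``Fundamental limits of age-of-information in stationary and non-stationary environments,'' arXiv:2001.05471, 2020.

\bibitem{buchbinder} N. Buchbinder and J. Naor, ``The design of competitive online algorithms via a primal-dual approach,'' \textit{Found. Trends Theor. Comput. Sci.}, vol. 3, no. 2--3, pp. 93--263, 2009.

\bibitem{jain} K. Jain and V. V. Vazirani, ``Equitable cost allocations via primal-dual-type algorithms,'' \textit{Proc. of ACM STOC}, 2002.

\bibitem{myerson} R. B. Myerson, ``Optimal auction design,'' \textit{Math. Oper. Res.}, vol. 6, no. 1, pp. 58--73, 1981.

\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \textit{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, pp. 2637--2650, 2018.

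\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \textit{J. ACM}, vol. 45, no. 4, pp. 634--652, 1998.

\bibitem{yao} A. C.-C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' \textit{Proc. of IEEE FOCS}, pp. 222--227, 1977.
\end{thebibliography}

\end{document}
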